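\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\TV}{\operatorname{TV}}

\title{\LARGE \bf DR-META: Learning Bayes-Optimal Control\\
From the Fewest Training Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller trained on a sample of tasks should do almost as well on a new task as the Bayes-optimal policy of the unknown task distribution. How many training tasks this requires has remained open even for finite Markov decision processes. We determine the exact order in the horizon $T$. With $S\ge3$ states, $A\ge2$ actions, known rewards and any sufficiently small fixed accuracy, the minimax number of tasks is
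$\Theta\bigl(T^{A(S-1)(S-2)/2}(\log T)^{A-1}\bigr)$.
This order is attained by DR-META, which plans against the worst task distribution in a Wasserstein ball around the training ensemble. It is polynomially smaller than the number of tasks needed to estimate the returns of all policies. We also give upper and lower bounds with universal constants, which show that at long horizons every learner needs a number of tasks exponential in $S^2A$.
\end{abstract}

\section{INTRODUCTION}
In meta reinforcement learning (meta RL), an agent is trained on $B$ tasks drawn from an unknown prior and is then deployed for $T$ steps on a fresh one. Its policy may depend on the history, so it can identify the new task while controlling it. The benchmark is the Bayes-optimal policy, which knows the prior. Tamar, Soudry and Zisselman~\cite{tamar} and Rimon, Tamar and Adler~\cite{rimon} asked how large $B$ must be for the agent to approach this benchmark.

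We answer the question for finite Markov decision processes (MDPs) with known rewards, using an idea from robust planning. DR-PETS~\cite{drpets} regards an ensemble of models as an empirical distribution over transition kernels and plans against a Wasserstein ball around it. By duality, its objective becomes the ensemble average of the return, minus the radius times the sensitivity of the return to the kernel. The purpose in~\cite{drpets} is protection from adversarial perturbations, and the sensitivity comes from a first order approximation.

Our distributionally robust (DR) planner, DR-META, takes the training tasks as the ensemble. A max-min planner does well as soon as \emph{one} near-optimal policy has low sensitivity. We construct such a policy. It stops using the prior once its trajectory shows that mistakes can be undone. Until then some state has stayed nearly cut off from the others, which limits what the policy can learn about the task. We build this limit into the transport cost, and the ball then captures the prior after the optimal number of tasks.

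\subsubsection*{Related work}
For general priors, the upper bounds of~\cite{tamar} are exponential in $T$. The lower bound in that paper is stated for empirical risk minimization (ERM) and uses $2T+1$ states. In~\cite{rimon}, density estimation gives normalized regret of order $(\log B/B)^{\alpha/(2\alpha+d)}$ when the prior has an $\alpha$-H\"older density in dimension $d$. For arbitrary priors on kernels, where $d=SA(S-1)$, the simulation lemma of~\cite{rimon} and a routine covering argument give $O(T^{d})$ tasks. Other guarantees involve covering numbers of a class of Markov policies~\cite{ye} or information-theoretic quantities~\cite{liu}, while~\cite{mutti,ni} study the interaction needed at test time. We know of no earlier lower bound that grows with $T$ for fixed $S$ and $A$.

Wasserstein balls over kernels, with out-of-sample certificates in the style of~\cite{esfahani}, appear in~\cite{derman}. That one regular hypothesis can suffice in Wasserstein minimax learning was observed in~\cite{lee}. The role of the span of the value function in prior-free learning is classical~\cite{bartlett,jaksch}, and we use the horizon-free learner of~\cite{li} as a subroutine. Our lower bounds borrow task identifiers from~\cite{tamar} and a slowly mixing chain from~\cite{jaksch}.

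\subsubsection*{Contributions}
(i) We determine the order in $T$ of the minimax number of training tasks, including its logarithmic factor (Theorem~\ref{thm:main}).
(ii) We attain it by DR planning, with an exact Lipschitz bound in place of a first order approximation (Theorems~\ref{thm:reg} and~\ref{thm:conc}). Uniform convergence over all policies needs order $T^{d/2}$ tasks and cannot give this result (Remark~\ref{rem:uniform}).
(iii) We bound the number of tasks jointly in $S$, $A$, $T$ and the accuracy, and so determine its logarithm to leading order for large $S$ and long horizons (Theorem~\ref{thm:joint}).

These results are statistical, and we do not claim that DR-META is computationally efficient. When the accuracy shrinks with $T$, Theorem~\ref{thm:joint} only brackets the exponent. We do not know whether ERM also attains the order in (i).

\section{Preliminaries and problem setup}
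We write $\mathcal{M}(\F)$ for the Borel probability measures on $\F$, $\TV$ for total variation distance, $a_+=\max\{a,0\}$ and $\spn(v)=\max v-\min v$. Constants are independent of the horizon, the reward, the prior and the number of tasks. Unless called universal, they may depend on $S$, $A$ and the accuracy $\epsilon$.

\subsection{Meta reinforcement learning}
Let $\X$ be a set of $S\ge3$ states and $\U=\{1,\dots,A\}$ a set of $A\ge2$ actions. A \emph{task} is a time-homogeneous kernel $f(y|x,u)$, and a pair $(x,u)$ is a \emph{row}. The set $\F$ of all tasks has dimension $d=SA(S-1)$.

\begin{assumption}\label{ass:model}
The reward $r:\X\times\U\to[0,1]$ and the initial state $x_0$ are known. The prior $\mu\in\mathcal{M}(\F)$ is unknown and arbitrary. The learner observes independent tasks $f_1,\dots,f_B\sim\mu$ in full.
\end{assumption}

A deterministic policy maps each history $h_t=(x_0,u_0,\dots,x_t)$, $t<T$, to an action. A \emph{policy} is a mixture of these finitely many maps. Its normalized return is
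\[
\J(\pi,f)=\frac1T\,\E^\pi_f\sum_{t=0}^{T-1}r(x_t,u_t),
\]
and $\J(\pi,\mu)=\int\J(\pi,f)\,d\mu(f)$. The \emph{regret} of $\pi$ is $\max_{\pi^*}\J(\pi^*,\mu)-\J(\pi,\mu)$. By linearity, the maximum is attained by a deterministic policy.

We often generate a run from \emph{tapes}. Each row $(x,u)$ has its own sequence of independent symbols with law $f(\cdot|x,u)$, and the $i$-th use of the row leads to the state given by its $i$-th symbol.

We use the following result of Li, Wang and Yang.

\begin{fact}\label{fact:lwy}
(\cite[Theorem 1.1]{li}, with rewards rescaled.) For every $\eta\in(0,1)$ there is an integer $\kappa=\kappa(S,A,\eta)\ge1$ such that, for all sufficiently large $H$, some algorithm does the following in every task. It uses at most $\kappa$ episodes of length $H$ from a fixed initial state. With probability at least $1-\eta/S$, it returns a policy whose expected $H$-step reward from that state is within $\eta H$ of the optimum.
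\end{fact}

\subsection{Distributionally robust planning over tasks}
Fix $\epsilon\in(0,1]$, put $\eta=\epsilon/12$, and set
\begin{equation}\label{eq:param}
H=\Bigl\lfloor\frac{\eta T}{S\kappa}\Bigr\rfloor,\quad
m=\Bigl\lfloor\frac{\eta H}{S}\Bigr\rfloor,\quad
L=\Bigl\lceil\frac{S(1+2T/H)}{\eta^2}\Bigr\rceil .
\end{equation}
Whenever these parameters are used, $T$ is large enough that $m\ge1$ and Fact~\ref{fact:lwy} applies. Then $T/H$, $T/m$ and $L$ are bounded by constants.

\begin{definition}\label{def:pattern}
(Patterns.) The \emph{link graph} of a history joins distinct states $x,y$ if the history contains at least $L$ transitions from $x$ to $y$, or at least $L$ from $y$ to $x$. Action $u$ is \emph{fast at $z$} if the history shows a departure from $z$ at one of the first $m$ uses of the row $(z,u)$. The history is \emph{resolved} if either
\begin{enumerate}
\item[(a)] its link graph is connected, or
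\item[(b)] its components are $\{z\}$ and $\X\setminus\{z\}$ for some $z$, and every action is fast at $z$.
\end{enumerate}
An unresolved history with components $\{z\}$ and $\X\setminus\{z\}$ has \emph{pattern} $(z,u)$, where $u$ is the smallest action that is not fast at $z$. The pattern of any other unresolved history is its partition of $\X$ into components.
\end{definition}

Every extension of a resolved history is resolved. The set $\cE$ of possible patterns depends only on $S$ and $A$.

Let $V_H(x)$ be the optimal expected $H$-step reward from $x$ in the task $f$, and let $w(f)=\min_xV_H(x)/H$. For $e\in\cE$ define the transport cost
\begin{multline}\label{eq:cost}
c_e(f,g)=|w(f)-w(g)|\\
+\max_{\pi,\ t<T}\ \sum_{h_t\text{ with pattern }e}
\bigl(\Prb^\pi_f(h_t)-\Prb^\pi_g(h_t)\bigr)_+ ,
\end{multline}
where $\pi$ ranges over deterministic policies. This cost is continuous, lies in $[0,2]$ and vanishes when $f=g$. It need not be symmetric, and the asymmetry will save a factor $\log T$.

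\begin{definition}
(Wasserstein distance.) For $\nu,\nu'\in\mathcal{M}(\F)$, let $W_e(\nu,\nu')$ be the minimum of $\E\,c_e(f,g)$ over couplings of $f\sim\nu$ and $g\sim\nu'$. Put
\[
\W(\nu,\nu')=\sum_{e\in\cE}\bigl[W_e(\nu,\nu')+W_e(\nu',\nu)\bigr].
\]
\end{definition}

Only the elementary half of Kantorovich duality is needed. If $\phi(f)-\phi(g)\le c_e(f,g)$ for all $f,g$, then
\begin{equation}\label{eq:dual}
\textstyle\int\phi\,d\nu-\int\phi\,d\nu'\le W_e(\nu,\nu').
\end{equation}

As in~\cite{drpets}, we center the ambiguity set at the ensemble:
\[
\hat\mu=\frac1B\sum_{b=1}^B\delta_{f_b},\qquad
\Omega_\rho(\hat\mu)=\{\nu:\W(\nu,\hat\mu)\le\rho\}.
\]
DR-META uses the radius $\rho=\eta$ and returns
\begin{equation}\label{eq:planner}
\hat\pi\in\arg\max_\pi\ \min_{\nu\in\Omega_\eta(\hat\mu)}\J(\pi,\nu).
\end{equation}
The inner minimum is continuous in $\pi$, which ranges over a simplex, and lower semicontinuous in the sample. Hence a measurable maximizer exists.

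\subsection{Problem statement}
A \emph{learner} is any measurable map from $(f_1,\dots,f_B)$ to a policy. It may depend on $r$, $x_0$, $T$ and $\epsilon$.

\begin{Problem}\label{prob}
Under Assumption~\ref{ass:model}, determine the least $B$, denoted $N(T,\epsilon)$, such that for every $r$ and $x_0$ some learner has expected regret at most $\epsilon$ under every prior.
\end{Problem}

The answer will be expressed through
\[
d_0=A(S-1)(S-2),\qquad \Psi(T)=T^{d_0/2}(\log T)^{A-1}.
\]

\section{Main results}
We first show that every policy can be modified, at little loss, so that its robust value is at least an ensemble average minus a constant multiple of the radius.

\begin{thm}\label{thm:reg}
For every deterministic policy $\pi$ there are a policy $\pi'$ and a continuous function $\Phi$ on $\F$ such that, for all $f$, $\nu$ and $\nu'$,
\begin{gather}
\J(\pi,f)-3\eta\le\Phi(f)\le\J(\pi',f)+4\eta,\label{eq:sandwich}\\
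\textstyle\bigl|\int\Phi\,d\nu-\int\Phi\,d\nu'\bigr|\le2\W(\nu,\nu').\label{eq:lip}
\end{gather}
In particular,
\begin{equation}\label{eq:regularized}
\min_{\nu\in\Omega_\rho(\hat\mu)}\J(\pi',\nu)\ge\frac1B\sum_{b=1}^B\Phi(f_b)-2\rho-4\eta .
\end{equation}
\end{thm}

\begin{proof}
Let $\tau$ be the first $t<T$ at which $h_t$ is resolved, with $\tau=T$ if there is none. Write $r_t=r(x_t,u_t)$ and define
\[
\Phi(f)=\frac1T\,\E^\pi_f\Bigl[\sum_{t<\tau}r_t+(T-\tau)w(f)\Bigr].
\]

\emph{Step 1: resolution indicates a small span.}
Fix $f$ and let $v=V_H/H$, which takes values in $[0,1]$. The Bellman equation and $V_H-1\le V_{H-1}\le V_H$ give
\begin{equation}\label{eq:drift}
\sum_yf(y|x,u)v(y)-v(x)\le1/H\quad\text{for all }x,u.
\end{equation}
They also show that the left side is at least $-1/H$ when $u$ is an optimal first action at $x$.

Put $\Delta_t=v(x_{t+1})-v(x_t)$, $\ell_t=1-v(x_t)$ and $\Gamma=\sum_{t<T}\Delta_t^2$. We have $\Delta_t^2=\ell_{t+1}^2-\ell_t^2+2\ell_t\Delta_t$. Summing over $t$ and using~\eqref{eq:drift},
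\begin{equation}\label{eq:qv}
\E^\pi_f\,\Gamma\le1+2T/H.
\end{equation}
An edge $\{x,y\}$ of the link graph contributes at least $L(v(x)-v(y))^2$ to $\Gamma$. By Cauchy--Schwarz along a simple path, $v$ varies by at most $\sqrt{S\Gamma/L}$ on each component. In case (a) of Definition~\ref{def:pattern}, this bounds $\spn(v)$.

For case (b), let $q_z=\min_u(1-f(z|z,u))$. The action attaining this minimum becomes fast at $z$ with probability at most $mq_z$. So case (b) occurs at $z$ with probability at most $mq_z$, and we may assume $q_z>0$. For an optimal first action at $z$, the two-sided form of~\eqref{eq:drift} shows that $v(z)$ is within $1/(q_zH)$ of a weighted average of $v$ over $\X\setminus\{z\}$. Thus in case (b) we have $\spn(v)\le\sqrt{S\Gamma/L}+1/(q_zH)$. Taking expectations and using~\eqref{eq:param},
\begin{equation}\label{eq:span}
\spn(v)\,\Prb^\pi_f(\tau<T)\le\sqrt{\frac{S(1+2T/H)}{L}}+\frac{Sm}{H}\le2\eta .
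\end{equation}

\emph{Step 2: proof of~\eqref{eq:sandwich}.}
Cut the steps from $\tau$ onward into blocks of length $H$, with fewer than $H$ steps left over. Under any policy, the conditional expected reward of a block is at most $H(w(f)+\spn(v))$. By~\eqref{eq:span},
\[
\J(\pi,f)\le\Phi(f)+2\eta+H/T\le\Phi(f)+3\eta.
\]

The policy $\pi'$ follows $\pi$ until $\tau$. It then runs one copy of the algorithm of Fact~\ref{fact:lwy} for each initial state. A block starting at $x$ serves as an episode for copy $x$ if that copy has not finished. Otherwise the block executes the output of that copy.

Given the past, each episode of copy $x$ is a fresh episode from $x$. Hence the probability that some copy returns a policy that is not $\eta H$-optimal is at most $\eta$. A block that executes an $\eta H$-optimal output has conditional expected reward at least $H(w(f)-\eta)$. Every other step after $\tau$ falls short of $w(f)$ by at most $1$. Among those steps, at most $S\kappa H$ are used for learning, at most $H$ are left over, and at most $\eta T$ in expectation execute a bad output. Therefore
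\[
\J(\pi',f)\ge\Phi(f)-2\eta-(S\kappa+1)H/T\ge\Phi(f)-4\eta.
\]

\emph{Step 3: proof of~\eqref{eq:lip}.}
Let $I_{t,e}$ indicate that $h_t$ has pattern $e$, so that $\ind\{t<\tau\}=\sum_eI_{t,e}$. Put $\phi_{t,e}(f)=\E^\pi_f[r_tI_{t,e}]$ and $\psi_{t,e}(f)=w(f)\E^\pi_f[I_{t,e}]$. Then
\[
\Phi=w+\frac1T\sum_{t<T}\sum_{e\in\cE}(\phi_{t,e}-\psi_{t,e}).
\]
Since $r_t$ is a function of $h_t$ and $r_t,w\in[0,1]$, each of $w$, $\phi_{t,e}$ and $\psi_{t,e}$ satisfies the hypothesis of~\eqref{eq:dual}. Apply~\eqref{eq:dual} to $w$ and $\phi_{t,e}$ with the pair $(\nu,\nu')$, and to $\psi_{t,e}$ with the pair $(\nu',\nu)$. This gives $\int\Phi\,d\nu-\int\Phi\,d\nu'\le2\W(\nu,\nu')$, and~\eqref{eq:lip} follows because $\W$ is symmetric. Together, \eqref{eq:sandwich} and~\eqref{eq:lip} give~\eqref{eq:regularized}.
\end{proof}

Next we bound the number of tasks after which the ambiguity set contains the prior.

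\begin{thm}\label{thm:conc}
For every $\zeta\in(0,1)$ there is a constant $C_\zeta$ such that, for every prior,
\[
\E\,\W(\hat\mu,\mu)\le\zeta+C_\zeta\sqrt{\Psi(T)/B}.
\]
\end{thm}

\begin{proof}
Constants in this proof may depend on $\zeta$. Fix a pattern $e$. It determines a partition of $\X$ into at least two classes. On the tape of a row $(x,u)$, call a symbol an \emph{exit} if it lies outside the class of $x$. A history with pattern $e$ reads fewer than $M=SL$ exits from each tape. We may therefore cut each tape after $T$ symbols or at its $M$-th exit, whichever comes first.

\emph{Step 1: cells for one row.}
Suppose the class of $x$ has $k$ states. We partition the possible laws $p$ of the row into Borel cells, so that the cut tapes of two laws in one cell can be coupled to agree with probability at least $1-2\zeta$.

Let $q$ be the exit probability under $p$, and let $j_*=\lceil\log_2T\rceil$. Shell $j$ consists of the laws with $2^{-j-1}<q\le2^{-j}$ for $0\le j<j_*$, and with $q\le2^{-j}$ for $j=j_*$. In shell $j$, the cut tape is longer than $n_j=\lceil2^{j+1}M/\zeta\rceil$ with probability at most $\zeta$. This is Markov's inequality for $j<j_*$, and it is trivial for $j=j_*$. Tensorization of the Hellinger distance gives
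\[
\TV(p^{\otimes n},p'^{\otimes n})\le\sqrt n\,\|\sqrt p-\sqrt{p'}\|_2 .
\]
It thus suffices to split shell $j$ according to the grid cube of side $\zeta/\sqrt{Sn_j}=\Theta(2^{-j/2})$ that contains $\sqrt p$.

We count these cubes. Each exit coordinate of $\sqrt p$ is at most $2^{-j/2}$, so it has $O(1)$ grid positions. Some coordinate is at least $S^{-1/2}$. Since $\|\sqrt p\|_2=1$, that coordinate has $O(1)$ positions once the others are fixed. If it lies inside the class, we obtain $O(2^{j(k-1)/2})$ cubes. If it is an exit coordinate, then $2^j\le S$ and there are $O(1)$ cubes. Summing over $j$, the number of cells is
\begin{equation}\label{eq:rowcells}
O(T^{(k-1)/2})\ \text{ if }k\ge2,\qquad O(\log T)\ \text{ if }k=1.
\end{equation}

\emph{Step 2: the distinguished row.}
If $e=(z,u)$, we treat the row $(z,u)$ differently. Let $q_e(f)=1-f(z|z,u)$. Split the laws with $q_e<1/(\zeta m)$ by a grid of side $\zeta/(ST)$ in the exit probabilities. This gives $O(1)$ cells because $T/m=O(1)$. Within each of them, the first $T$ symbols can be coupled to agree with probability at least $1-\zeta$.

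All laws with $q_e\ge1/(\zeta m)$ form one further cell. Take $f,g$ whose rows lie in it, with $q_e(f)\ge q_e(g)$. The positions $G_f,G_g$ of their first exits are geometric, so they can be coupled with $G_f\le G_g$. Also $G_f\le m$ with probability at least $1-\zeta$. On that event, a run of $f$ with pattern $e$ has not read symbol $G_f$, since otherwise $u$ would be fast at $z$. Every symbol it has read from this row therefore equals $z$ on both tapes.

If $e$ is a partition, set $q_e\equiv0$.

\emph{Step 3: cells for $\F$.}
Take products of the row cells and refine them so that $w$ varies by at most $\zeta$ on each. Let $f,g$ lie in one cell, with $q_e(f)\ge q_e(g)$, and couple their tapes row by row. Outside an event of probability at most $2SA\zeta$, whenever the run of $f$ has pattern $e$ at time $t$, the run of $g$ under the same policy has the same history. Hence
\begin{equation}\label{eq:cheap}
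c_e(f,g)\le(2SA+1)\zeta .
\end{equation}

The number $Q$ of cells is $O(\Psi(T))$. Indeed, for $e=(z,u)$, the bound~\eqref{eq:rowcells} applies to $A(S-1)$ rows with $k=S-1$ and to $A-1$ rows with $k=1$. For any other pattern, the class sizes satisfy $\sum_ik_i(k_i-1)<(S-1)(S-2)$, because more than $S-1$ unordered pairs of states are separated. The power of $T$ is then below $d_0/2$, which absorbs the logarithms.

\emph{Step 4: transport.}
Let $\nu,\nu'\in\mathcal{M}(\F)$. For a cell $\cC$, let $F(s)=\nu(\cC\cap\{q_e\le s\})$, define $F'$ likewise from $\nu'$, and put $D_\cC=\sup_s|F(s)-F'(s)|$. For $D_\cC<a\le\nu(\cC)$, the quantile of $F$ at level $a$ is at least the quantile of $F'$ at level $a-D_\cC$. Matching these quantiles pairs all but at most $D_\cC$ of the $\nu$-mass of $\cC$ in such a way that~\eqref{eq:cheap} holds. Couple the remaining mass arbitrarily, at cost at most $2$. We obtain
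\[
W_e(\nu,\nu')\le(2SA+1)\zeta+2\sum_\cC D_\cC ,
\]
and the same bound holds for $W_e(\nu',\nu)$.

Now take $(\nu,\nu')=(\hat\mu,\mu)$, and let $B_\cC$ be the number of training tasks in $\cC$. Symmetrize and sort these tasks by $q_e$. This bounds $\E D_\cC$ by $2/B$ times the expected maximal absolute value of a simple random walk of $B_\cC$ steps. By Doob's $L^2$ inequality,
\[
\E D_\cC\le4\,\E\sqrt{B_\cC}/B\le4\sqrt{\mu(\cC)/B}.
\]
By Cauchy--Schwarz, $\sum_\cC\E D_\cC\le4\sqrt{Q/B}$. Summing over $e$ and rescaling $\zeta$ finishes the proof.
\end{proof}

These two results give the upper half of our solution to Problem~\ref{prob}.

\begin{thm}\label{thm:main}
Let $S\ge3$ and $A\ge2$. For every $\epsilon\in(0,1]$ there is a constant $C$ such that, for all large $T$ and all $B\ge C\Psi(T)$, DR-META has expected regret at most $\epsilon$ under every prior. Moreover, there is a universal $c_0>0$ such that, for every fixed $\epsilon\in(0,c_0/A]$, as $T\to\infty$,
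\[
N(T,\epsilon)=\Theta\Bigl(T^{A(S-1)(S-2)/2}(\log T)^{A-1}\Bigr).
\]
\end{thm}

\begin{proof}
By Theorem~\ref{thm:conc} with $\zeta=\eta^2/2$, we can choose $C$ so that $\E\,\W(\hat\mu,\mu)\le\eta^2$. Then $\mu\in\Omega_\eta(\hat\mu)$ with probability at least $1-\eta$. Apply Theorem~\ref{thm:reg} to a deterministic Bayes-optimal policy $\pi^*$, obtaining $\pi'$ and $\Phi$. When $\mu\in\Omega_\eta(\hat\mu)$,
\begin{align*}
\J(\hat\pi,\mu)
&\ge\min_{\nu\in\Omega_\eta(\hat\mu)}\J(\hat\pi,\nu)
\ge\min_{\nu\in\Omega_\eta(\hat\mu)}\J(\pi',\nu)\\
&\ge\textstyle\int\Phi\,d\hat\mu-6\eta
\ge\int\Phi\,d\mu-8\eta\\
&\ge\J(\pi^*,\mu)-11\eta .
\end{align*}
Otherwise the regret is at most $1$. The expected regret is thus at most $12\eta=\epsilon$. The matching lower bound is proved in Section~\ref{sec:slow}.
\end{proof}

\begin{Remark}
The guarantee also holds with high probability. Changing one training task changes $\W(\hat\mu,\mu)$ by at most $4|\cE|/B$. By McDiarmid's inequality, the regret exceeds $\epsilon$ with probability at most $\exp(-\eta^2B/(32|\cE|^2))$.
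\end{Remark}

The constants in Theorem~\ref{thm:main} depend on $S$, $A$ and $\epsilon$. The next result tracks all parameters, at the price of a relative error $O(1/S)$ in the exponent.

\begin{thm}\label{thm:joint}
There are universal $c,C>0$ such that, for $S\ge4$, $A\ge2$, $0<\epsilon\le1/26$ and $T\ge CS^2A$,
\[
\frac{c}{\epsilon^2}\Bigl(\frac{cT}{S^2A}\Bigr)^{d_1/2}\le N(T,\epsilon)\le\frac1{\epsilon^2}\Bigl(\frac{CT}{S^2A}\Bigr)^{d/2},
\]
where $d_1=(S-3)(A(S-2)-1)$. In particular, if $S\to\infty$ and $T/(S^2A)\to\infty$, then uniformly in $A$ and $\epsilon$,
\[
\log\bigl(\epsilon^2N(T,\epsilon)\bigr)=(1+o(1))\,\frac{S^2A}{2}\log\frac{T}{S^2A}.
\]
\end{thm}

\begin{proof}
The lower bound is proved in Section~\ref{sec:bet}. For the upper bound we use ERM, which maximizes $\J(\pi,\hat\mu)$. Its expected regret is at most
\[
U=\E\max_\pi|\J(\pi,\hat\mu)-\J(\pi,\mu)|.
\]
We bound $U$ by the variance method for smoothed empirical measures~\cite{goldfeld}.

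First consider the Shtarkov sum~\cite{shtarkov} $Z_n=\sum_{\omega\in\X^n}\max_pp^{\otimes n}(\omega)$. Grouping words by their letter counts,
\[
Z_n=\frac{n!\,e^n}{n^n}\sum_{n_1+\dots+n_S=n}\ \prod_{i=1}^S\frac{n_i^{n_i}e^{-n_i}}{n_i!}.
\]
Stirling's bounds give $n!\,e^n/n^n\le e\sqrt n$ and $j^je^{-j}/j!\le\binom{2j}{j}4^{-j}$. So $Z_n$ is at most $e\sqrt n$ times the coefficient of $s^n$ in $(1-s)^{-S/2}$. That coefficient is the sum of the first $n+1$ coefficients of $(1-s)^{1-S/2}$, which are nonnegative. It is therefore at most $s^{-n}(1-s)^{1-S/2}$ for every $s\in(0,1)$. Taking $s=n/(n+S)$ gives
\begin{equation}\label{eq:sht}
Z_n\le e^{2S}(1+n/S)^{(S-1)/2}.
\end{equation}

Let $\ell=\lceil T/(SA)\rceil$. If a run uses row $i$ exactly $t_i$ times, its \emph{profile} is the vector $\mathbf{k}$ with $k_i=1+\lfloor t_i/\ell\rfloor$. We have $\sum_ik_i\le2SA$. Hence there are at most $4^{SA}$ profiles, and $\sum_ik_i\ell\le4T$.

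Fix $\mathbf{k}$, and let $\omega$ list the first $k_i\ell$ symbols of each tape $i$. For a deterministic policy, $\omega$ determines whether the run has profile $\mathbf{k}$ and, if so, its return. Let $p_f(\omega)$ be the probability of $\omega$, and put $p_\nu=\int p_f\,d\nu$ and $\bar p=\max_fp_f$. Since returns lie in $[0,1]$,
\begin{align*}
U&\le\sum_{\mathbf{k}}\sum_\omega\E|p_{\hat\mu}(\omega)-p_\mu(\omega)|\\
&\le\sum_{\mathbf{k}}\sum_\omega\sqrt{\frac{\bar p(\omega)p_\mu(\omega)}{B}}
\le\sum_{\mathbf{k}}\Bigl(\frac1B\sum_\omega\bar p(\omega)\Bigr)^{1/2}.
\end{align*}
The last inner sum equals $\prod_iZ_{k_i\ell}$. By~\eqref{eq:sht} and the AM--GM inequality,
\[
U\le4^{SA}e^{S^2A}\bigl(1+4T/(S^2A)\bigr)^{d/4}B^{-1/2}.
\]
The claim follows because $SA\le S^2A\le2d$.
\end{proof}

In summary, the prior is needed only while the history is unresolved. The most informative unresolved histories explore $S-1$ states freely and rarely cross to the last one. They reveal $d_0$ transition probabilities to precision $T^{-1/2}$, and the orders of magnitude of $A-1$ exit rates from the last state. We now show that a prior can force the learner to use all of this information.

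\section{Hard instances}
In both examples below, a task has an \emph{address} that can be read from a trajectory and a \emph{sign} that cannot be learned in time. The prior ties signs to addresses, so the learner must have seen most addresses in training. The addresses come from a standard packing argument.

\begin{lem}\label{lem:code}
Let $k\ge2$, $R,n\ge1$ and $D=R(k-1)$. There is a set of at least $(n/(7000k))^{D/2}$ \emph{codewords}, each an $R$-tuple of laws on $k$ letters, with two properties. All letter probabilities are at least $1/(2k)$. Every codeword is recovered with probability at least $0.99$ from $n$ independent samples of each of its laws.
\end{lem}

\begin{proof}
Write each law as $(1+\theta_y)/k$, $y=1,\dots,k$, with $|\theta_y|\le1/2$ and $\sum_y\theta_y=0$. This parameter set is a central section of a unit cube, whose width in the normal direction is $\sqrt k$. By Brunn's theorem it is the largest parallel section, so its volume is at least $k^{-1/2}\ge2^{1-k}$.

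In the product of $R$ such sets, take a maximal $\Delta$-separated subset, where $\Delta=10\sqrt{Dk/n}$. Its $\Delta$-balls cover the product, and each has volume at most $(2\pi e\Delta^2/D)^{D/2}$. So the subset has at least $(n/(800\pi ek))^{D/2}$ points, and $800\pi e<7000$.

Maximum likelihood ranks $\theta'$ at least as high as the true $\theta$ with probability at most the Hellinger affinity of the two sample laws. This affinity is at most $\exp(-n\|\theta-\theta'\|_2^2/(12k))$. At most $(2j+3)^D$ codewords lie within distance $(j+1)\Delta$ of $\theta$. The error probability is thus at most $\sum_{j\ge1}\bigl((2j+3)e^{-100j^2/12}\bigr)^D<0.01$.
\end{proof}

\subsection{Example: Slow-access task}\label{sec:slow}
We prove the lower bound in Theorem~\ref{thm:main}. Set
\[
\gamma=\frac1{4\cdot10^8A},\quad
\lambda=\frac1{(100\gamma)^2},\quad
\delta=\frac\gamma{100},\quad
p=\frac\lambda T,
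\]
and $\Lambda=200A$. Then $\delta\lambda=400A$ and $1/\lambda\le\gamma/100$. Throughout, $T$ is large. Fix $z\ne x_0$, and let $r(x,u)=\ind\{x=z\}$.

An address consists of a codeword and integers $j_2,\dots,j_A$ between $1$ and $\log T/(4\log\Lambda)$. The codeword is taken from Lemma~\ref{lem:code} with $k=S-1$, $R=kA$ and $n=\lfloor\delta T/(4kA)\rfloor$. It assigns a law on $\X\setminus\{z\}$ to each row outside $z$. Here $D=d_0$, so the number $Q$ of addresses is at least a positive constant times $\Psi(T)$.

Let $\xi(1)=1$, $\xi(2)=-1$ and $\xi(u)=0$ for $u>2$. The task with a given address and sign $\sigma=\pm1$ moves as follows.
\begin{itemize}
\item From $x\ne z$, action $u$ leads to $z$ with probability $p(1+\gamma\sigma\xi(u))$. Otherwise it follows the codeword's law for the row $(x,u)$.
\item From $z$, action $1$ leads to $x_0$ with probability $p$, and action $u\ge2$ does so with probability $\Lambda^{-2j_u}\ge T^{-1/2}\ge p$. Otherwise the state remains $z$.
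\end{itemize}
For $\mathbf{s}\in\{\pm1\}^Q$, the prior $\mu_{\mathbf{s}}$ picks a uniform address $i$ and gives it the sign $s_i$.

\emph{A policy that knows $\mathbf{s}$.}
During the first $t_0=\lceil\delta T\rceil$ steps, the policy cycles through the actions separately at each $x\ne z$. At $z$ it plays the smallest action $u\ge2$ not yet seen to leave $z$, or action $2$ if there is none. We claim that it then identifies the address with probability at least $0.95$.

The expected number of entries into $z$ is at most $2\lambda$, and each stay has mean at most $\sqrt T$. So the time spent at $z$ is $o(T)$ in probability. Each step outside $z$ ends at any given $y\ne z$ with probability at least $(1-2p)/(2k)$. Hence, with probability $1-o(1)$, every $y\ne z$ is visited at least $t_0/(3k)$ times and every row outside $z$ produces at least $n$ symbols other than $z$. The first $n$ such symbols on each tape are independent samples from the codeword, so decoding from them fails with probability at most $0.01$.

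The number of steps outside $z$ before the $A$-th entry, or before $t_0$ if that comes first, has mean at most $2A/p=\delta T/200$. It exceeds $\delta T/2$ with probability at most $0.01$. So, with probability at least $0.99-o(1)$, every action $u\ge2$ is seen to leave $z$. The position of the first exit on the tape of $(z,u)$ is geometric. It lies in $(\Lambda^{2j_u-1},\Lambda^{2j_u+1}]$ with probability at least $1-2/\Lambda$. These positions reveal all the $j_u$, except with probability at most $0.01$. All estimates are uniform over tasks, and the claim follows.

From time $t_0$ on, the policy plays action $1$ at $z$. Elsewhere it plays the action $u\in\{1,2\}$ for which $\xi(u)$ is the sign of the decoded address. Then $y_t=\ind\{x_t=z\}$ is a two-state Markov chain. Its stationary mean is $(1+\gamma)/(2+\gamma)\ge\frac12+\frac\gamma5$ if the sign is right, and $(1-\gamma)/(2-\gamma)\ge\frac12-\frac\gamma3$ if it is wrong. The transient costs at most $1/p$ in total reward. Therefore
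\begin{align}
\max_\pi\J(\pi,\mu_{\mathbf{s}})
&\ge\frac12+\frac{0.95\gamma}5-\frac{0.05\gamma}3-2\delta-\frac1\lambda\notag\\
&\ge\frac12+0.14\gamma.\label{eq:informed}
\end{align}

\emph{An arbitrary learner.}
Under any policy,
\[
\E[y_{t+1}-y_t\mid h_t,u_t]\le p(1-2y_t)+p\gamma\sigma\xi(u_t)(1-y_t).
\]
Let $Y=\frac1T\sum_{t<T}\xi(u_t)(1-y_t)\in[-1,1]$. Summing over $t$ and using $y_T\ge0=y_0$ gives
\begin{equation}\label{eq:uninformed}
\J(\pi,f)\le\frac12+\frac\gamma2\,\sigma\,\E^\pi_fY.
\end{equation}
For a fixed address and policy, changing the sign changes only the probabilities of entering $z$. The Kullback--Leibler (KL) divergence per step is at most the $\chi^2$ divergence, which is at most $8p\gamma^2$. By the chain rule and Pinsker's inequality, the two trajectory laws are within $2\gamma\sqrt\lambda=0.02$ in total variation.

Draw $\mathbf{s}$ uniformly and condition on the test address being $i$. That address occurs in the training set with probability at most $B/Q$. If it does not occur, the learned policy is independent of $s_i$. Hence $\E[s_iY]\le B/Q+0.02$. If $B\le Q/50$, then by~\eqref{eq:uninformed} the learner's average return is at most $\frac12+0.02\gamma$. By~\eqref{eq:informed}, some $\mu_{\mathbf{s}}$ forces expected regret at least $0.12\gamma>10^{-10}/A$. Thus $N(T,\epsilon)>Q/50$ for $\epsilon\le10^{-10}/A$, which completes the proof of Theorem~\ref{thm:main}.

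\subsection{Example: Irreversible-bet task}\label{sec:bet}
We prove the lower bound in Theorem~\ref{thm:joint}. There are two absorbing states, $z_{+1}$ with reward $1$ and $z_{-1}$ with reward $0$. The other $k=S-2$ states, including $x_0$, have reward $1/2$. In a task with sign $\sigma$, the row $(x_0,1)$ is a \emph{bet} that leads to $z_\sigma$.

The remaining $R=kA-1$ rows at these $k$ states form the address. It is a codeword on these states from Lemma~\ref{lem:code}, with $n=\lfloor T/(100kA)\rfloor$. For a large enough universal $C$ we have $n\ge7000k$, and there are $Q\ge(cT/(S^2A))^{d_1/2}$ addresses.

Let $\beta=13\epsilon\le1/2$. The prior $\mu_{\mathbf{s}}$ picks a uniform address $i$ and then a sign with mean $\beta s_i$. Let $t_*$ be the time of the bet, or $T$ if there is none. At address $i$, the quantity $a_i(\pi)=\E(T-1-t_*)_+/T$ lies in $[0,1]$ and does not depend on the sign. Consequently
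\[
\J(\pi,\mu_{\mathbf{s}})=\frac12+\frac\beta{2Q}\sum_{i=1}^Qs_ia_i(\pi).
\]

A policy that knows $\mathbf{s}$ first cycles through the non-betting actions at each state, for $4knA+1\le T/20$ steps in all. By Chernoff's bound, each of the $k$ states is visited at least $nA$ times, except with probability at most $ke^{-nA/4}\le0.01$. The policy decodes an address $i'$. If $s_{i'}=1$, it bets at its next visit to $x_0$, which comes within $T/25$ steps with probability at least $0.99$. Otherwise it never bets. This gives $a_i\ge0.85$ when $s_i=1$ and $a_i\le0.03$ when $s_i=-1$. For uniform $\mathbf{s}$, we get $\E[s_ia_i]\ge0.41$.

Flipping one coordinate of $\mathbf{s}$ changes the law of the training set by KL divergence
\[
\frac BQ\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3\beta^2B}Q.
\]
If $B\le Q/(6\beta^2)$, the two laws are within $1/2$ in total variation. Every learner then has $\E[s_ia_i(\hat\pi)]\le1/4$, so its average regret is at least $0.08\beta>\epsilon$. Thus $N(T,\epsilon)>Q/(6\beta^2)$, which completes the proof of Theorem~\ref{thm:joint}.

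\begin{Remark}\label{rem:uniform}
With $\Theta(\Psi(T))$ tasks, ensemble averages are not uniformly accurate. Fix $S$ and $A$, let $T$ be large, and let $\mu$ be uniform on the codewords of Lemma~\ref{lem:code} with $k=S$, $R=SA$ and $n=\lfloor T/(100SA)\rfloor$. Their number $Q$ is at least a positive constant times $T^{d/2}$. Let $r(x,u)=\ind\{u=1\}$. Consider the policy that reads the address as above, then plays action $1$ if that address is in the training set and action $2$ otherwise. Its ensemble return is at least $0.9$, while its true return is at most $0.07+B/Q$. Uniform convergence therefore needs more tasks than DR-META, by a factor of order at least $T^{A(S-1)}/(\log T)^{A-1}$.
\end{Remark}

\appendix
\subsection{Special case: several test episodes}
The model of~\cite{tamar,rimon} also allows the $T$ steps to be divided into $K$ episodes. Suppose that at $K-1$ known times the transition is replaced by a reset to $x_0$. A reset reads no tape symbol, and it counts neither as a transition nor as a use of a row in Definition~\ref{def:pattern}. For fixed $K$, Theorem~\ref{thm:main} remains true with $c_0/(A+K)$ in place of $c_0/A$ and with constants that may depend on $K$.

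For the upper bound, take
\[
H=\lfloor\eta T/(KS\kappa)\rfloor,\qquad L=\lceil S(K+2T/H)/\eta^2\rceil,
\]
and define $m$ from $H$ as before. Omit resets from $\Gamma$. Telescoping within each episode replaces~\eqref{eq:qv} by $\E\,\Gamma\le K+2T/H$, so~\eqref{eq:span} still holds. Place the blocks so that none contains a reset. At most $KH\le\eta T$ steps are then left over, so~\eqref{eq:sandwich} still holds. The proofs of~\eqref{eq:lip} and Theorem~\ref{thm:conc} are unchanged.

For the lower bound, take $\gamma=1/(4\cdot10^8(A+K))$ in Section~\ref{sec:slow}. Now $\delta\lambda=400(A+K)$ and $K/\lambda\le\gamma/100$. Resets interrupt fewer than $K$ stays at $z$, so $A+K$ entries suffice to observe all the required exits. The transient is paid at most $K$ times, which preserves~\eqref{eq:informed}. Finally, a reset step satisfies the drift inequality leading to~\eqref{eq:uninformed} and adds no KL divergence.

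\end{document}
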